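# A short proof of the exact semidefinite relaxation for a ratio of quadratic functions over an ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit problem (RQ), in which a ratio of two indefinite quadratic functions is minimized over a possibly degenerate ellipsoid. Beck and Teboulle showed that, under a definiteness assumption on the denominator and an attainment condition, its value equals that of a semidefinite program. We give a short self-contained proof that requires only a positive denominator on the feasible set and a finite infimum. The proof writes down the optimal multiplier and verifies it by examining the signs of one quadratic polynomial on a line. We then turn to the fixed point method analyzed by the same authors. Under their assumptions and with their starting point, a few lines show that the objective values converge quadratically, which improves the iteration bound $O(\sqrt{\ln\varepsilon^{-1}})$ to $O(\ln\ln\varepsilon^{-1})$. If their nondegeneracy condition is dropped, the order is at least $4/3$ and the improved bound remains valid.

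**Keywords** Quadratic fractional programming · Semidefinite programming · Strong duality · S-lemma · Dinkelbach's method · Convergence analysis

**Mathematics Subject Classification** 90C22 · 90C26 · 90C32

## 1 Introduction

Some nonconvex optimization problems are convex problems in disguise, the trust region subproblem being the standard example. This hidden convexity is usually derived from a theorem on the joint range of quadratic forms, or from a rank reduction argument for semidefinite programs. In this paper we show that neither is needed for the problem

$$
\text{(RQ)}\qquad f^*=\inf\left\{f(\mathbf x)\equiv\frac{f_1(\mathbf x)}{f_2(\mathbf x)}:\ \|\mathbf L\mathbf x\|^2\le\rho,\ \mathbf x\in\mathbb R^n\right\},
$$

where $f_1,f_2$ are quadratic functions, not assumed convex, and $\rho>0$.

### 1.1 Motivation

Problem (RQ) contains the regularized total least squares problem, for which $f_1(\mathbf x)=\|\mathbf A\mathbf x-\mathbf b\|^2$ and $f_2(\mathbf x)=\|\mathbf x\|^2+1$. With this application in mind, Beck and Teboulle [1] proved two main results.

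The first, [1, Theorem 2], states that $f^*$ is the value of a semidefinite program (SDP). Its proof establishes attainment through asymptotic cones, homogenizes the problem, and invokes a duality theorem of Polyak [12] for three quadratic forms. Xia [18] later removed the technical conditions. The shortest derivation in the literature that we know applies the S-lemma [19] to $f_1-\alpha f_2$, as in Nguyen, Sheu and Xia [10]. This moves all the work into the S-lemma. The standard proofs of that lemma, surveyed in [11], first treat quadratic forms and then return to inhomogeneous functions. They use the convexity theorem of Dines [3] and separation, or semidefinite duality and a rank-one argument, or Yuan's eigenvalue lemma. A further proof, by Hauser [5], rests on a calculus of dual cones.

The second result, [1, Theorem 5], concerns an iteration of Sima, Van Huffel and Golub [14], which has the form of Dinkelbach's method [4]; see also [8]. Under a nondegeneracy condition, the objective values converge superlinearly and reach accuracy $\varepsilon$ within $A+B\sqrt{\ln\varepsilon^{-1}}$ steps. Superlinear convergence of Dinkelbach's method goes back to Schaible [13], and rates in terms of the smoothness of the parametric value function are given in [16].

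### 1.2 Main contributions

We prove both results from first principles. No result from the literature is used in the proofs.

In Sect. 3 we prove exactness of the SDP, assuming only that $f_2>0$ on the feasible set and $f^*>-\infty$. The statement in this generality is Xia's, and our contribution is the proof. It rests on one fact: a polynomial of degree at most two in one variable is either convex or concave. It needs no minimizer, compactness, separation or eigenvalue argument, and no homogenized optimization problem.

The closest antecedent is the theorem of Krein and Šmul'jan on pairs of Hermitian forms [7]; see also [2, Chap. II]. From it we take the idea of defining the multiplier as an infimum of ratios and testing it on two points at a time. To apply that argument to (RQ), one would homogenize, extend the hypothesis to the points at infinity, and compare two ratios by a computation in a plane. For an ellipsoid, we replace these steps by a count of signs along a chord. The count proves directly a special case of the observation of Nguyen and Sheu [9] that a quadric which separates the negative set of a quadratic function must be a hyperplane; see [17, Lemma 5]. Chords through a minimizer also occur in the classical analysis of the trust region subproblem [15].

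In Sect. 4 we show that, under the hypotheses of [1, Theorem 5], the objective values converge quadratically and $O(\ln\ln\varepsilon^{-1})$ iterations suffice. The two inequalities we use are already in [1]. Combining them at the same iterate shortens the proof and improves the rate. As a supplement, not needed for either result of [1], we drop the nondegeneracy condition and obtain the order $4/3$, which is sharp.

### 1.3 Notation

Vectors and matrices are written in boldface, and $(\mathbf x;t)$ is the column obtained by appending $t$ to $\mathbf x$. A quadratic function is a polynomial of degree at most two. For symmetric $\mathbf A$ and $\mathbf B\succ\mathbf 0$ we put

$$\lambda_{\min}(\mathbf A,\mathbf B)=\min_{\mathbf v\ne\mathbf 0}\frac{\mathbf v^T\mathbf A\mathbf v}{\mathbf v^T\mathbf B\mathbf v}.$$

Thus $\mathbf A-\alpha\mathbf B\succ\mathbf 0$ whenever $\alpha<\lambda_{\min}(\mathbf A,\mathbf B)$.

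## 2 Existence of a global minimizer

### 2.1 Problem formulation and basic properties

Let $f_i(\mathbf x)=\mathbf x^T\mathbf A_i\mathbf x+2\mathbf b_i^T\mathbf x+c_i$ with $\mathbf A_i$ symmetric, $i=1,2$, and let $\mathbf L\in\mathbb R^{r\times n}$ have full row rank. Write

$$g(\mathbf x)=\|\mathbf L\mathbf x\|^2-\rho,\qquad E=\{\mathbf x:g(\mathbf x)\le0\},$$

$$
\mathbf R_i=\begin{pmatrix}\mathbf A_i&\mathbf b_i\\ \mathbf b_i^T&c_i\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}\mathbf L^T\mathbf L&\mathbf 0\\ \mathbf 0&-\rho\end{pmatrix}.
$$

The standing assumption of [1] is the following.

**Assumption 1** $\mathbf R_2+\eta\mathbf G\succ\mathbf 0$ for some $\eta\ge0$.

**Lemma 1** *Under Assumption 1 there is $\delta>0$ with $f_2\ge\delta$ on $E$, and $f^*$ is finite.*

*Proof* Let $\delta$ be the least eigenvalue of $\mathbf R_2+\eta\mathbf G$. On $E$ we have $f_2\ge f_2+\eta g\ge\delta(\|\mathbf x\|^2+1)$, while $|f_1|\le\|\mathbf R_1\|(\|\mathbf x\|^2+1)$. Hence $|f|\le\|\mathbf R_1\|/\delta$ on $E$, and $\mathbf 0\in E$. □

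### 2.2 Attainment of the minimum

This subsection is needed for the algorithm, but not for the exactness theorem. Let Assumption 1 hold. If $r<n$, let the columns of $\mathbf F$ be an orthonormal basis of $\operatorname{Ker}\mathbf L$, and put

$$
\mathbf M_i=\begin{pmatrix}\mathbf F^T\mathbf A_i\mathbf F&\mathbf F^T\mathbf b_i\\ \mathbf b_i^T\mathbf F&c_i\end{pmatrix},\qquad
\lambda_\infty=\lambda_{\min}(\mathbf F^T\mathbf A_1\mathbf F,\mathbf F^T\mathbf A_2\mathbf F).
$$

Testing Assumption 1 on the vectors $(\mathbf F\mathbf v;t)$ gives $\mathbf M_2\succ\mathbf 0$, so $\lambda_\infty$ is well defined. If $r=n$, put $\lambda_\infty=+\infty$. The attainment condition of [1] reads

$$\text{[SC]}\qquad r=n,\quad\text{or}\quad r<n\ \text{ and }\ \lambda_{\min}(\mathbf M_1,\mathbf M_2)<\lambda_\infty .$$

**Lemma 2** *Under Assumption 1, if $\alpha<\lambda_\infty$, then $f_1-\alpha f_2$ has compact sublevel sets on $E$.*

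*Proof* If $r=n$, then $E$ is compact. Otherwise write $\mathbf x\in E$ as $\mathbf F\mathbf v+\mathbf w$ with $\mathbf w\perp\operatorname{Ker}\mathbf L$. The constraint bounds $\mathbf w$, so

$$(f_1-\alpha f_2)(\mathbf x)=\mathbf v^T\mathbf F^T(\mathbf A_1-\alpha\mathbf A_2)\mathbf F\mathbf v+O(1+\|\mathbf v\|).$$

The leading form is positive definite, so the sublevel sets are bounded. They are clearly closed. □

**Theorem 1** *Under Assumption 1 and* [SC], *there is $\mathbf x_0\in E$ with $f(\mathbf x_0)<\lambda_\infty$. For any such point the set*

$$S=\{\mathbf x\in E:f(\mathbf x)\le f(\mathbf x_0)\}$$

*is compact. In particular, the minimum in* (RQ) *is attained.*

*Proof* If $r=n$, any feasible point serves. Otherwise let $(\mathbf v;t)$ attain the minimum defining $\lambda_{\min}(\mathbf M_1,\mathbf M_2)$. If $t=0$, that minimum would be at least $\lambda_\infty$, contrary to [SC]. Thus $\mathbf x_0=\mathbf F\mathbf v/t$ is feasible and $f(\mathbf x_0)=\lambda_{\min}(\mathbf M_1,\mathbf M_2)<\lambda_\infty$. Finally, $S$ is a sublevel set of $f_1-f(\mathbf x_0)f_2$ on $E$, and Lemma 2 applies. □

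## 3 Exact SDP relaxation for (RQ)

### 3.1 An explicit multiplier

We take the largest multiplier that keeps the Lagrangian nonnegative inside the ellipsoid, and show that it also works outside. The following statement is the S-lemma for an ellipsoid.

**Proposition 1** *Let $h$ be a quadratic function with $h\ge0$ on $E$, and let*

$$\beta^*=\inf\left\{\frac{h(\mathbf x)}{-g(\mathbf x)}:\ g(\mathbf x)<0\right\}.\tag{3.1}$$

*Then $0\le\beta^*<\infty$ and $h+\beta^*g\ge0$ on $\mathbb R^n$.*

*Proof* We have $0\le\beta^*\le h(\mathbf 0)/\rho$. The desired inequality holds by (3.1) where $g<0$, and by hypothesis where $g=0$. Now let $g(\mathbf y)>0$. Fix $\beta>\beta^*$ and put $p=h+\beta g$. By (3.1) there is $\mathbf x$ with $g(\mathbf x)<0$ and $p(\mathbf x)<0$.

Along the line $\mathbf x+t(\mathbf y-\mathbf x)$, the function $g$ is a nonconstant convex parabola, negative at $t=0$ and positive at $t=1$. It therefore vanishes at two points $t_-<0<t_+<1$, and there $p=h\ge0$. So $\varphi(t)=p(\mathbf x+t(\mathbf y-\mathbf x))$ satisfies

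$$\varphi(t_-)\ge0,\qquad \varphi(0)<0,\qquad \varphi(t_+)\ge0 .$$

Thus $\varphi$ is not concave. Having degree at most two, it is convex, and so $\varphi(0)<\varphi(t_+)$ forces $\varphi(1)>\varphi(t_+)\ge0$. This says that $h(\mathbf y)+\beta g(\mathbf y)>0$. Let $\beta\downarrow\beta^*$. □

### 3.2 Strong duality

By Lemma 1, the next theorem contains [1, Theorem 2], which also assumes [SC] and $n\ge2$.

**Theorem 2** *Suppose that $f_2>0$ on $E$ and $f^*>-\infty$, as is the case under Assumption 1. Then $f^*$ is the optimal value of*

$$\text{(D)}\qquad\max_{\beta\ge0,\ \alpha}\ \{\alpha:\ \mathbf R_1\succeq\alpha\mathbf R_2-\beta\mathbf G\}.$$

*The maximum is attained at $(\alpha,\beta)=(f^*,\beta^*)$, where $\beta^*$ is given by* (3.1) *with $h=f_1-f^*f_2$.*

*Proof* The multiples of the vectors $(\mathbf x;1)$ are dense in $\mathbb R^{n+1}$, so the matrix inequality in (D) is equivalent to

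$$f_1-\alpha f_2+\beta g\ge0\quad\text{on }\mathbb R^n.$$

If this holds with $\beta\ge0$, then $f_1\ge\alpha f_2$ on $E$, whence $\alpha\le f^*$. Conversely, $h=f_1-f^*f_2$ is nonnegative on $E$, so Proposition 1 shows that $(f^*,\beta^*)$ is feasible. □

From now on, $h=f_1-f^*f_2=f_2\cdot(f-f^*)$. The optimal solutions of (RQ) are exactly the zeros of $h$ in $E$. When they exist, they are therefore obtained by solving (D) and then minimizing $h$ over $E$, which is the procedure RQ-SDP of [1].

*Example 1* In [1, Example 1] one has $f_2=1+x_1^2+x_1x_2+x_2^2$, $f_1=f_2+(x_1-2)^2$ and $g=x_1^2-1$. The infimum $f^*=1$ is not attained. Nevertheless (3.1) gives $\beta^*=3$, and indeed $h+3g=(2x_1-1)^2$.

## 4 Convergence analysis of a fixed point algorithm

Throughout this section, Assumption 1 and [SC] are in force.

### 4.1 Fixed point iterations

Start from any $\mathbf x_0\in E$ with $f(\mathbf x_0)<\lambda_\infty$. The point constructed in the proof of Theorem 1 is the one used in [1]. For $k\ge0$ choose

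$$\mathbf x_{k+1}\in\operatorname*{argmin}_{\mathbf x\in E}\ \{f_1(\mathbf x)-f(\mathbf x_k)f_2(\mathbf x)\}.\tag{4.1}$$

If $\mathbf x_k\in S$, a minimizer exists by Lemma 2. The objective in (4.1) vanishes at $\mathbf x_k$, so $f(\mathbf x_{k+1})\le f(\mathbf x_k)$. By induction, the sequence is well defined and stays in the compact set $S$. Fix $U>\delta$ and $\kappa>0$ such that, on $S$, the function $f_2$ is bounded by $U$ and is $\kappa$-Lipschitz.

Put $e_k=f(\mathbf x_k)-f^*\ge0$. The objective in (4.1) equals $h-e_kf_2$. Comparing its values at $\mathbf x_{k+1}$ and at any optimal solution $\mathbf x^*$ of (RQ) gives

$$e_{k+1}f_2(\mathbf x_{k+1})=h(\mathbf x_{k+1})\le e_k\big(f_2(\mathbf x_{k+1})-f_2(\mathbf x^*)\big).\tag{4.2}$$

This is the classical inequality for Dinkelbach's method; see [13] and [1, (4.7)].

### 4.2 Convergence analysis

**Theorem 3** *Under Assumption 1 and* [SC], *the iterates* (4.1) *satisfy $e_{k+1}\le(1-\delta/U)e_k$ for all $k$.*

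*Proof* Divide (4.2) by $f_2(\mathbf x_{k+1})$ and use $f_2(\mathbf x^*)/f_2(\mathbf x_{k+1})\ge\delta/U$. □

The nondegeneracy condition [1, (4.11)], with its multiplier written as $2\beta$, asks for an optimal solution $\mathbf x^*$ and a number $\beta\ge0$ such that

$$\text{[ND]}\qquad\nabla(h+\beta g)(\mathbf x^*)=\mathbf 0,\qquad\beta g(\mathbf x^*)=0,\qquad\mathbf H\equiv\mathbf A_1-f^*\mathbf A_2+\beta\mathbf L^T\mathbf L\succ\mathbf 0 .$$

**Theorem 4** *Under Assumption 1,* [SC] *and* [ND], *there is $C\ge1$ such that the iterates* (4.1) *satisfy*

$$e_{k+1}\le Ce_k^2,\qquad\|\mathbf x_k-\mathbf x^*\|^2\le Ce_k\qquad(k\ge0).$$

*Moreover, there are $A,B>0$ such that, for every $\varepsilon\in(0,1)$, we have $e_k\le\varepsilon$ as soon as*

$$k\ge A+B\ln(1+\ln\varepsilon^{-1}).\tag{4.3}$$

*Proof* Let $\mu>0$ be the least eigenvalue of $\mathbf H$. The quadratic function $h+\beta g$ and its gradient vanish at $\mathbf x^*$. Hence, for $\mathbf x\in E$,

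$$h(\mathbf x)\ge h(\mathbf x)+\beta g(\mathbf x)=(\mathbf x-\mathbf x^*)^T\mathbf H(\mathbf x-\mathbf x^*)\ge\mu\|\mathbf x-\mathbf x^*\|^2.\tag{4.4}$$

In particular, $\|\mathbf x_k-\mathbf x^*\|^2\le Ue_k/\mu$. By (4.2) and (4.4),

$$h(\mathbf x_{k+1})\le\kappa e_k\|\mathbf x_{k+1}-\mathbf x^*\|\le\kappa e_k\sqrt{h(\mathbf x_{k+1})/\mu},$$

so $\delta e_{k+1}\le h(\mathbf x_{k+1})\le\kappa^2e_k^2/\mu$. This proves the two inequalities.

The count (4.3) follows from any estimate $e_{k+1}\le Ce_k^\nu$ with $\nu>1$ and $C\ge1$. Indeed, $d_k=C^{1/(\nu-1)}e_k$ satisfies $d_{k+1}\le d_k^\nu$, and Theorem 3 gives an index $k_0$ with $d_{k_0}\le\exp(-1)$. Then $e_{k_0+j}\le\exp(-\nu^j)$ for all $j\ge0$, so we may take $A=k_0+1$ and $B=1/\ln\nu$. □

Quadratic convergence is superlinear, and $\ln(1+u)\le\sqrt u$ for $u\ge0$. Thus Theorem 4 implies [1, Theorem 5]. Its second inequality gives the same order of iteration count for $\|\mathbf x_k-\mathbf x^*\|\le\varepsilon$, and hence [1, Corollary 1].

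Condition [ND] entered only through the growth estimate (4.4). A weaker estimate, proved in the Appendix, is available without it.

**Theorem 5** *Under Assumption 1 and* [SC] *alone, there is $C\ge1$ such that the iterates* (4.1) *satisfy $e_{k+1}\le Ce_k^{4/3}$ for all $k$. The iteration bound* (4.3) *remains valid.*

*Proof* In (4.2), let $\mathbf x^*$ be an optimal solution nearest to $\mathbf x_{k+1}$. Lemma A gives $h(\mathbf x_{k+1})\le\kappa Ke_k\,h(\mathbf x_{k+1})^{1/4}$, so $\delta e_{k+1}\le h(\mathbf x_{k+1})\le(\kappa Ke_k)^{4/3}$. Now use the last paragraph of the preceding proof with $\nu=4/3$. □

*Example 2* The exponent $4/3$ cannot be increased. On the unit disc, with points written $(t;s)$, take $f_1=2-2t-s^2=(1-t)^2-g$ and $f_2=2+s$, and start at the origin. Assumption 1 holds with $\eta=1$, and $f^*=0$ is attained only at $(1;0)$.

The objective in (4.1) is strictly decreasing in $t$. Hence $\mathbf x_{k+1}=(\sqrt{1-s^2};s)$, where $s$ minimizes $\psi(s)-e_ks$ on $[-1,1]$ and

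$$\psi(s)=\big(1-\sqrt{1-s^2}\big)^2=s^4/4+O(s^6).$$

Since $\psi'(0)=0$, the gaps $e_k$ stay positive. The iterates converge to $(1;0)$, so $\psi'(s)=e_k$ for large $k$. Therefore $s\sim e_k^{1/3}$ and $e_{k+1}=\psi(s)/(2+s)\sim e_k^{4/3}/8$.

## A Appendix

We prove the growth estimate used in Theorem 5. For the trust region subproblem, error bounds of this kind, with exponent $1/4$ in the worst case, are due to Jiang and Li [6].

**Lemma A** *Let Assumption 1 and* [SC] *hold, let $S$ be as in Theorem 1, and let $X^*$ be the optimal set of* (RQ). *There is $K$ such that $\operatorname{dist}(\mathbf x,X^*)\le Kh(\mathbf x)^{1/4}$ for all $\mathbf x\in S$.*

*Proof* By Proposition 1, $p=h+\beta^*g$ is nonnegative on $\mathbb R^n$. On $E$ we have $h=p+\beta^*|g|$. Fix $\mathbf x^*\in X^*$. Then $p(\mathbf x^*)=0$, so $p(\mathbf x)=(\mathbf x-\mathbf x^*)^T\mathbf H(\mathbf x-\mathbf x^*)$ with $\mathbf H=\mathbf A_1-f^*\mathbf A_2+\beta^*\mathbf L^T\mathbf L\succeq\mathbf 0$. The zero set of $p$ is $Z=\mathbf x^*+\operatorname{Ker}\mathbf H$, and

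$$X^*=\{\mathbf z\in Z:\ g(\mathbf z)\le0,\ \beta^*g(\mathbf z)=0\}.$$

Since $f^*<\lambda_\infty$, the form $\mathbf H$ is positive definite on $\operatorname{Ker}\mathbf L$. Hence $\mathbf L$ is injective on $\operatorname{Ker}\mathbf H$. Let $\mathbf c$ minimize $g$ on $Z$. As $g(\mathbf c)\le g(\mathbf x^*)\le0$, there is $\sigma\ge0$ such that

$$g(\mathbf c+\mathbf u)=\|\mathbf L\mathbf u\|^2-\sigma^2\qquad(\mathbf u\in\operatorname{Ker}\mathbf H).$$

Let $\mathbf x\in S$, put $\omega=h(\mathbf x)$, and let $\mathbf z$ be the orthogonal projection of $\mathbf x$ onto $Z$. The quantities $\mathbf x$, $\mathbf z$ and $\omega$ are bounded, and all implied constants below are independent of $\mathbf x$. From $p(\mathbf x)\le\omega$ we get $\|\mathbf x-\mathbf z\|=O(\omega^{1/2})$, and hence $g(\mathbf z)=g(\mathbf x)+O(\omega^{1/2})$. If $\mathbf z\in X^*$, we are done.

Suppose that $\mathbf z\notin X^*$. Then $|g(\mathbf z)|=O(\omega^{1/2})$. For $\beta^*>0$ this follows from $|g(\mathbf x)|\le\omega/\beta^*$, and for $\beta^*=0$ it follows from $g(\mathbf x)\le0<g(\mathbf z)$. Since $\mathbf z\neq\mathbf x^*$, the space $\operatorname{Ker}\mathbf H$ is nontrivial, and we can write $\mathbf z=\mathbf c+\tau\mathbf u$ with $\tau\ge0$, $\mathbf u\in\operatorname{Ker}\mathbf H$ and $\|\mathbf L\mathbf u\|=1$. By injectivity, $\|\mathbf u\|=O(1)$. The point $\mathbf c+\sigma\mathbf u$ belongs to $X^*$, and its distance from $\mathbf z$ is

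$$\|\mathbf u\|\,|\tau-\sigma|\le\|\mathbf u\|\,|\tau^2-\sigma^2|^{1/2}=\|\mathbf u\|\,|g(\mathbf z)|^{1/2}=O(\omega^{1/4}).$$

The triangle inequality completes the proof. □
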